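# Time-Series Variable Selection with All Solutions: Output-Polynomial Algorithms without Interchangeability

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to list every minimal set of time series whose past forecasts a target optimally, or within a given tolerance of optimally. ChronoEpilogi solves the exact problem when the solutions form a Cartesian product (Interchangeability). We remove this assumption and allow any tolerance. For every smooth, strongly convex loss with bounded condition number, we list all solutions with polynomial delay, although finding a smallest one is NP-hard. For least squares, the task stays output-polynomial under a fixed number of arbitrarily strong common factors. For general distributions, including those with deterministic relations, a quantitative form of Composition and a bound on redundancy give incremental polynomial time. With a detection margin in place of the redundancy bound, we determine the optimal exponent up to a constant factor. Composition without a quantitative bound requires exponentially many tests, even when there are few solutions.

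## 1 Introduction

A **Markov boundary** of a target series is a minimal set of series whose past carries all the available information about the target's next value. A target can have many boundaries, and each offers a different explanation of the data. Vareille, Linardi, Tsamardinos and Christophides [VLTC24] call the task of finding them all *multiple time-series variable selection* (MTVS). They identify two sources of multiplicity: deterministic relations, and differences in accuracy too small for a finite sample to resolve.

Their algorithm, ChronoEpilogi, finds one boundary and then replaces its members one at a time. Its guarantee concerns exact boundaries and needs the solutions to form a product of equivalence classes. This fails in simple cases of both kinds of multiplicity (Examples 2.1 and 2.2). The complete methods that avoid the assumption [SLLA13, BT21] rely on combinatorial search, with no polynomial bound in the number of solutions.

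We ask when *all* solutions can be found in time polynomial in the number $N$ of series and the number $K$ of solutions. Our answer puts no restriction on the size of the solutions and assumes no exchange property between them. It depends on how much more a group of series can contribute jointly than separately (synergy, $\alpha$), and on how much less (redundancy, $\rho$).

| Setting | Time to the next solution | Theorem |
|---|---|---|
| Condition number $\kappa$ | $N^{O(\kappa^4)}$ | 3.1 |
| Synergy $\alpha$, redundancy $\rho$ | $(NK)^{O(\rho+\alpha\log 2\alpha)}$ | 3.2(a) |
| Synergy $\alpha$, margin $\gamma$ | $(NK)^{O(1+\alpha\log(1/\gamma))}$ | 3.2(b) |
| Least squares, condition number $\kappa$ apart from $r$ factors | $(NK)^{O((r+1)\kappa\log 2\kappa)}$ | 3.3 |

All four algorithms are deterministic, sound and complete at every tolerance. Section 4 shows that the dependence on $\kappa$, $\rho$ and $\gamma$ cannot be removed. Proofs are in the appendices.

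## 2 Preliminaries

Let $V=\{1,\dots,N\}$, with $N\ge2$, index the candidate series. Write $X^S$ for the last $L$ values before time $t$ of the series in $S\subseteq V$, and $T_t$ for the target. We abbreviate $S\cup\{j\}$ to $S+j$ and $S\setminus\{j\}$ to $S-j$.

A **score** is a nondecreasing function $f:2^V\to\mathbb R$. We have three scores in mind.

- The *information score* is $f(S)=I(T_t;X^S)$, assumed finite.
- A *loss score* is $f(S)=-\min F(\beta)$. Here $\beta$ has one block of coefficients per series, and the blocks outside $S$ are set to zero.
- The *least-squares score* is the case $F(\beta)=\beta^\top\Sigma\beta-2c^\top\beta$, where $\Sigma$ is the population or sample covariance of $X^V$ and $c$ is its covariance with $T_t$. For positive definite $\Sigma$, it equals $c_S^\top\Sigma_S^{-1}c_S$.

**Definition 2.1 (Solutions).** Fix a tolerance $\varepsilon\ge0$ and put $\tau=f(V)-\varepsilon$. A set $S$ is *sufficient* if $f(S)\ge\tau$. A *solution* is an inclusion-minimal sufficient set. The *deficit* of $S$ is $\delta(S)=\tau-f(S)$.

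We assume $\delta(\emptyset)>0$, since otherwise $\emptyset$ is the only solution. For the information score with $\varepsilon=0$, the solutions are the Markov boundaries. For sample least squares, they are the minimal sets that a Gaussian likelihood-ratio test, at a common critical value, does not reject against the full model.

**Example 2.1.** Let $X^1,X^2$ be independent Gaussian white noises, $X^3=X^1+X^2$, and $T_t=X^1_{t-1}+2X^2_{t-1}+\text{noise}$. The boundaries are the three pairs. They satisfy the exchange formula in [VLTC24, Assumption 2.2], but replacing both members of $\{1,2\}$ by their substitute gives the insufficient set $\{3\}$. We therefore read Interchangeability in the product form of [VLTC24, Appendix A.2], which fails here.

**Example 2.2.** Suppose that $N$ independent series contribute equally to the target and the tolerance allows half of them to be dropped. Then the solutions are all the sets of size $N/2$. For $N\ge4$, this family is not a product.

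Define the *gain* from adding $A$ and the *loss* from removing $A$ by
$$g(A\mid S)=f(S\cup A)-f(S),\qquad \ell(A\mid S)=f(S)-f(S\setminus A).$$
All the constants $\alpha,\rho,\kappa$ below are at least 1.

**Assumption 2.1 ($\alpha$-Composition).** For every $S$ and all pairwise disjoint $A_1,\dots,A_m\subseteq V\setminus S$,
$$g(A_1\cup\dots\cup A_m\mid S)\le\alpha\sum_j g(A_j\mid S).\tag{C}$$

For the information score, $g(A\mid S)$ vanishes exactly when $T_t\perp\!\!\!\perp X^A\mid X^S$. There are finitely many inequalities (C). Hence Composition at the target holds if and only if (C) holds for some finite $\alpha$.

**Assumption 2.2 ($\rho$-Redundancy).** For every $S$ and $A\subseteq V\setminus S$,
$$\sum_{a\in A}g(a\mid S)\le\rho\,g(A\mid S).\tag{R}$$

Every score satisfies (R) with $\rho=N$.

**Definition 2.2 (Conditioning).** A score is *$\kappa$-conditioned* if (C) and (R) hold with constant $\kappa$, and so do the same inequalities with $\ell$ in place of $g$, for subsets of $S$. We call the latter (C′) and (R′).

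Inequality (C′) is a quantitative form of the Intersection property.

**Lemma 2.1.** *If $F$ is $m$-strongly convex and its gradient is $M$-Lipschitz, then its loss score is $(M/m)$-conditioned.*

The lemma covers, for instance, ridge-penalized logistic regression. For least squares, $\kappa$ can be taken to be the condition number of $\Sigma$, so the hypothesis can be checked on the data. If the eigenvalues of the spectral density of a stationary process lie in $[m,M]$, then the population covariance has condition number at most $M/m$, whatever $N$ and $L$ are [BM15].

**Example 2.3.** Take a collection of signals whose loss satisfies Lemma 2.1, with $\kappa=M/m$. Let each candidate series record a subset of the signals, with each signal recorded at most $d$ times. Then (C) and (R) hold with $\alpha=\kappa$ and $\rho=d\kappa$ (Appendix A). The series may overlap in any pattern, and their covariance may be singular.

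**Definition 2.3 (Margin).** An instance has *margin* $\gamma\in(0,1]$ if $\delta(S)\ge\gamma\,\delta(\emptyset)$ for every insufficient $S$.

An algorithm has *polynomial delay* if the time to each output, and from the last output to termination, is polynomial in the input size. It runs in *incremental polynomial time* if these times may also depend polynomially on the number of earlier outputs [JPY88]. An evaluation of $f$ counts as one step. For least squares with rational data, an evaluation takes polynomial bit time.

## 3 The Prefix-Flip and Swap-Union Algorithms

Both algorithms use two operations.

- For a sufficient set $Z$, BACKWARD$(Z)$ passes once through $Z$ and deletes each series whose deletion keeps the current set sufficient. By monotonicity, it returns a solution.
- For a set $P$, sort $V\setminus P$ by *increasing* gain $g(j\mid P)$, breaking ties by index. An **extension** of $P$ is the union of $P$ with a prefix of this order, possibly empty.

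The order is the reverse of the one used in forward selection. It lets a single move replace one strong predictor by arbitrarily many weak ones.

**Algorithm 1** PREFIX-FLIP

```
Require: score f, threshold τ, integer κ
1: record BACKWARD(V) and put it in a queue
2: while the queue is not empty do
3:    remove a solution S from the queue and output it
4:    for each P ⊆ S with |S \ P| ≤ 2κ², and each extension P' of P do
5:       for each sufficient Z with |Z △ P'| ≤ 16κ⁴ do
6:          if BACKWARD(Z) is not yet recorded then record and queue it
```

**Theorem 3.1 (Polynomial delay).** *If $f$ is $\kappa$-conditioned, then for every tolerance PREFIX-FLIP outputs exactly the solutions, once each, with delay $N^{O(\kappa^4)}$.*

Deterministic relations can violate (C′), so the second algorithm does not use it. Given a list $\mathcal L$ of sufficient sets, we use the following terms.

- A set is **free** if it contains no member of $\mathcal L$.
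- A **swap** is a set $(S-i)+y$ with $S\in\mathcal L$, $i\in S$ and $y\in V$.
- An **$h$-union** is a union of at most $h$ swaps. The empty set counts as one.

**Algorithm 2** SWAP-UNION

```
Require: score f, threshold τ, depth h
1: 𝓛 ← empty list
2: while some extension Z of some h-union is sufficient and free do
3:    output BACKWARD(Z) and add it to 𝓛
```

**Complexity analysis.** After $k$ outputs there are at most $kN^2$ swaps. Line 2 can therefore be decided by exhaustive search in time $(N(k+1))^{O(h)}$. Every output is a new solution, whatever the depth. The depth matters only for completeness.

**Theorem 3.2 (Completeness of SWAP-UNION).** *Suppose that $f$ satisfies $\alpha$-Composition, and fix any tolerance.*

*(a) Under $\rho$-Redundancy, put $q=\lceil2\rho\rceil$. The algorithm lists all solutions at depth*
$$h=2q+\lceil2\alpha\ln(2\alpha^2q)\rceil=O(\rho+\alpha\log2\alpha).$$

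*(b) Under margin $\gamma$, it lists all solutions at depth $h=1+\lfloor2\alpha\ln(1/\gamma)\rfloor$.*

*(c) With no further assumption, let $0<\gamma\le1$ and $h=1+\lceil2\alpha\ln(\alpha N/\gamma)\rceil$. Then every set with score at least $\tau+\gamma\,\delta(\emptyset)$ contains a listed solution.*

Large panels of series often share a few strong factors, which make both the condition number and the redundancy grow with $N$. The next theorem allows such factors to have any strength.

**Theorem 3.3 (Common factors).** *Consider least squares with $\Sigma=\Psi+\Lambda\Lambda^\top$, where $\Psi$ is positive definite with condition number at most $\kappa$ and $\Lambda$ has $r$ columns. Given rational $\Psi,\Lambda,c,\varepsilon$, all solutions can be listed so that the time after $k$ outputs to the next output, or to termination, is*
$$(N(k+1))^{O((r+1)\kappa\log2\kappa)}$$
*times a polynomial in the input length.*

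For example, let $X_t=B\phi_t+\xi_t$, where $\phi$ has $d$ components and is uncorrelated with $\xi$. If $\xi$ has a well-conditioned spectral density, then the window covariance has this form with $r\le dL$, for any loadings $B$.

## 4 Lower Bounds

The first bound concerns algorithms that access the data through the information score. This includes algorithms based on tests of $T_t\perp\!\!\!\perp X^A\mid X^S$, since two evaluations answer such a test.

**Theorem 4.1 (Number of tests).** *Let $k,n\ge2$ and $N=kn$. Consider either of the following classes of stationary processes with $L=1$:*

*(a) those whose information score is $(k+1)$-conditioned, with arbitrary tolerance;*

*(b) those with $\alpha$-Composition and margin $\gamma=(1-1/\alpha)^k$ at $\varepsilon=0$, where $\alpha\ge2$.*

*Any algorithm that lists exactly the solutions with probability at least $2/3$ throughout the class makes at least $n^k/3$ evaluations in expectation on some instance with $K\le N^2$.*

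In (a), the exponent must grow linearly with $\kappa$, and Theorem 3.2(a) achieves $O(\kappa\log2\kappa)$. In (b), we have $k\ge(\alpha-1)\ln(1/\gamma)$, so the exponent of Theorem 3.2(b) is optimal up to a constant factor. Taking $n=2$ shows that Composition alone requires $2^{\Omega(N)}$ tests, even with only $N/2$ Markov boundaries.

The second bound holds even when the covariance matrix is given.

**Theorem 4.2 (Gaussian series).** *Consider the least-squares score of a stationary Gaussian process with $L=1$.*

*(a) Finding a solution of minimum size is NP-hard, even when $\Sigma$ has condition number at most 2.*

*(b) If the condition number $\kappa$ is unrestricted, no algorithm lists all solutions in time polynomial in the input length and $K$, unless P = NP. Under the Exponential Time Hypothesis (ETH), an extra factor $2^{o(\kappa)}$ does not suffice either.*

Finally, let $f(S)$ count the edges met by $S$ in a hypergraph whose edges have size at most $d$. Then $\alpha=1$ and $\rho=d$, and the solutions at $\varepsilon=0$ are the minimal transversals. Mary [Mar26, Corollary 6.3], building on [KKW26], shows that under the Strong ETH these cannot be listed with polynomial delay for $d=4$. Under that hypothesis, Theorem 3.2(a) cannot be strengthened to polynomial delay.

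## 5 Related work

**Multiple solutions in feature selection.** KIAMB [PNBT07] reaches every boundary with positive probability under Composition, but may need exponentially many runs. TIE* [SLLA13] and TMFBS [BT21] have worst-case bounds that are exponential in the size of the boundaries. ChronoEpilogi [VLTC24] is much faster than our algorithms when the solutions form a product, and it returns that product in compact form. Near-optimal subsets have also been sought through relaxed Lasso solutions [PLCT17], diversity constraints [Bac23], and branch and bound over sparse generalized linear models [LL26]. To our knowledge, none of these methods comes with an output-polynomial guarantee for listing all minimal near-optimal sets.

**Approximate additivity.** Inequalities (C) and (R) are versions of the submodularity ratio [DK11] and the supermodularity ratio [BZC18]. The gain estimate in Lemma 2.1 is due to Elenberg et al. [EKDN18]. Those works use such inequalities to approximate one good set, whereas we use them for exact enumeration.

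**Monotone generation.** This is the closest earlier theory. Output-polynomial algorithms are known for additive scores [LLR80] and for transversals of hypergraphs with bounded edge size [EG95]. Theorem 3.2(a) contains both cases. Its unions of swaps are inspired by the conformality criterion used in [EG95].

Quasi-polynomial algorithms based on hypergraph dualization are known for integer-valued submodular scores of small range [BEGK03] and for several conic inequalities [Elb24]. The logarithmic exponent in Theorem 3.2(b) has its precedent in [BEGK03], but our proof needs neither submodularity nor dualization. Regression scores are in general not submodular. Exact boundaries of Gaussian series with one lag correspond to matroid circuits through a fixed element, which can be listed in incremental polynomial time [KBE+05]. That correspondence covers neither several lags nor a positive tolerance.

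Traversing a graph of solutions, as PREFIX-FLIP does, is a standard technique [SS02]. The new parts are the moves and the proof that they reach every solution. Our lower bounds adapt the familiar device of hiding a transversal among pairs, as in [LLR80].

## 6 Conclusions

MTVS can be solved in output-polynomial time without Interchangeability, for exact as well as statistically indistinguishable solutions. We have proved (a) polynomial delay for well-conditioned scores, (b) incremental polynomial time under bounded synergy and redundancy, (c) the same for least squares with a fixed number of factors, and (d) an optimal exponent under quantitative Composition with a margin.

These results concern complexity. The exponents are too large for the algorithms to be run as written, and we report no experiments. The guarantees are exact for the score supplied, so a sample score yields the solutions of the sample. Both algorithms store the solutions they find. Two questions remain open: whether the delay exponent $O(\kappa^4)$ can be made linear, and whether least squares admits delay $C(\kappa)N^{O(1)}$. Theorem 4.1 rules out the latter bound for general scores.

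## A Additional information on preliminaries

*Proof of Lemma 2.1.* Let $b$ minimize $F$ among vectors supported on $S$, so that $\nabla_jF(b)=0$ for $j\in S$. For every $\beta$,
$$\tfrac m2\|\beta-b\|^2\le F(\beta)-F(b)-\langle\nabla F(b),\beta-b\rangle\le\tfrac M2\|\beta-b\|^2 .$$
Put $w(A)=\sum_{j\in A}\|\nabla_jF(b)\|^2$ and $v(A)=\sum_{j\in A}\|b_j\|^2$. Minimizing the resulting bounds on $F(\beta)$ over vectors supported on $S\cup A$ gives
$$\frac{w(A)}{2M}\le g(A\mid S)\le\frac{w(A)}{2m}.\tag{1}$$
For vectors supported on $S\setminus A$, the linear term vanishes and the least value of $\|\beta-b\|^2$ is $v(A)$. Hence
$$\tfrac m2v(A)\le\ell(A\mid S)\le\tfrac M2v(A).$$
Since $w$ and $v$ are additive, all four inequalities follow. □

In Example 2.3, (1) holds with $w(A)$ equal to the total weight of the signals recorded by $A$. This function is subadditive and satisfies $\sum_{a\in A}w(a)\le d\,w(A)$, which gives the stated constants.

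**Lemma A.1.** *Every score with $f(\emptyset)=0$ is the information score of a stationary finite-valued process with $L=1$.*

*Proof.* We use secret sharing [ISN87]. Let $0=v_0<\dots<v_p$ be the values of $f$. Take independent variables $T^1,\dots,T^p$ in finite cyclic groups, with $H(T^a)=v_a-v_{a-1}$.

For each $a$ and each minimal $S$ with $f(S)\ge v_a$, draw $|S|$ group elements uniformly subject to their sum being $T^a$. Give one to each member of $S$, and use fresh randomness for every such pair $(a,S)$.

If $f(Z)\ge v_a$, the shares held by $Z$ determine $T^a$. Otherwise $Z$ lacks a share from every splitting of $T^a$, so its shares are independent of $T^a$. Different levels are independent, so the information that $Z$ holds about $T=(T^1,\dots,T^p)$ is $f(Z)$. Let the pairs $(T_t,X_{t-1})$ be independent copies of this construction. □

## B Theorems and proofs

### B.1 Polynomial delay

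*Proof of Theorem 3.1.* Round $\kappa$ up to an integer. Every output is a solution, and none is repeated. Processing one solution takes $N^{O(\kappa^4)}$ steps if the recorded solutions are kept in a trie. It remains to prove completeness.

Call a solution *found* if it is eventually recorded, and *missed* otherwise. Call a set *mixed* if it contains a solution of each kind. Suppose that some solution is missed, so that $V$ is mixed. Choose a mixed set $Z^*$ of least score and, subject to that, of least size. No proper subset of $Z^*$ is mixed. Put $\sigma=f(Z^*)-\tau\ge0$.

**Step 1: one side of the difference is small.** Take a found solution $S$ and a missed solution $S'$ inside $Z^*$. Then $Z^*=S\cup S'$. The sets $A=S\setminus S'$ and $B=S'\setminus S$ are nonempty. Since $S'$ and $S$ are sufficient,
$$\ell(A\mid Z^*)\le\sigma,\qquad\ell(B\mid Z^*)\le\sigma.\tag{2}$$

Let $a\in A$ and $b\in B$. The set $Z^*-a$ contains $S'$, so it contains no found solution. Likewise, $Z^*-b$ contains no missed solution. Thus $Z^*-a-b$ contains no solution at all and is insufficient. By (C′),
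$$\sigma<\ell(\{a,b\}\mid Z^*)\le\kappa\big(\ell(a\mid Z^*)+\ell(b\mid Z^*)\big).$$
Together with (2), this forces $\sigma>0$. Because it holds for every pair $(a,b)$, at least one of $A$ and $B$ consists entirely of elements whose loss at $Z^*$ exceeds $\sigma/(2\kappa)$. By (R′) and (2), that set has fewer than $2\kappa^2$ elements.

Suppose it is $B$, and take any $a\in A$. The sufficient set $Z^*-a$ differs from $S$ in at most $2\kappa^2$ elements. The algorithm therefore applies BACKWARD to it, with $P=P'=S$. This gives a found solution inside $Z^*-a$, a contradiction.

So the set is $A$. Then $f(S')<\tau+\sigma$, and the algorithm considers $P=S\cap S'$ when it processes $S$. By (C′) and (2),
$$f(Z^*)-f(P)\le2\kappa\sigma .$$

**Step 2: moves that avoid found solutions.** Define
$$\mathcal Z=\{Z\supseteq P:\ \tau\le f(Z)<\tau+\sigma,\ Z\text{ contains no found solution}\}.$$
This family contains $S'$. Each $Z\in\mathcal Z$ satisfies
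$$f(Z)-f(P)\le2\kappa\sigma,\tag{3}$$
as well as two closure rules.

- *Addition.* If $f(Z)<\tau+\sigma/2$ and $g(j\mid Z)\le\sigma/2$, then $Z+j\in\mathcal Z$. Indeed, $Z+j$ contains a missed solution, and its score is too small for it to be mixed.
- *Deletion.* If $f(Z)\ge\tau+\sigma/2$, $j\in Z\setminus P$ and $\ell(j\mid Z)\le\sigma/2$, then $Z-j\in\mathcal Z$.

We show that some member of $\mathcal Z$ is close to an extension of $P$.

**Step 3: few weak series become strong.** Let $Q_p$ be the first $p$ elements of $V\setminus P$ in the order used for extensions of $P$. Let $p_0$ be the number of elements of $V\setminus P$ with $g(j\mid P)\le\sigma/(4\kappa^2)$. For $Z\in\mathcal Z$, put
$$J=\{j\in Q_{p_0}\setminus Z:\ g(j\mid Z)>\sigma/2\}.$$
Applying (R), monotonicity, and then (C) with (3), we get
$$\frac{|J|\sigma}2\le\kappa\,g(J\mid Z)\le\kappa\,g\big((Z\setminus P)\cup J\mid P\big)\le\kappa^2\Big(2\kappa\sigma+\frac{|J|\sigma}{4\kappa^2}\Big).$$
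Hence $|J|\le8\kappa^3$.

**Step 4: choosing the prefix.** Let $p\le p_0$ be the largest index for which some $Z\in\mathcal Z$ has $|Q_p\setminus Z|\le8\kappa^3$. The index $0$ qualifies, so $p$ exists. Among these sets $Z$, choose one for which $E=Z\setminus(P\cup Q_p)$ is smallest. We claim that $|E|\le8\kappa^4$.

If $p=p_0$, every element of $E$ has gain above $\sigma/(4\kappa^2)$ at $P$. By (R) and (3), these gains sum to at most $2\kappa^2\sigma$. The claim follows.

If $p<p_0$, maximality of $p$ gives $|Q_{p+1}\setminus Z|=8\kappa^3+1$. By Step 3, some $j\in Q_{p+1}\setminus Z$ has $g(j\mid Z)\le\sigma/2$. If $f(Z)<\tau+\sigma/2$, the addition rule would put $Z+j$ in $\mathcal Z$, contradicting the maximality of $p$. So $f(Z)\ge\tau+\sigma/2$. The deletion rule and the minimality of $E$ now give $\ell(e\mid Z)>\sigma/2$ for every $e\in E$. By (R′) and (3), these losses sum to at most $2\kappa^2\sigma$. Thus $|E|\le4\kappa^2$, and the claim holds again.

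The set $Z$ therefore differs from the extension $P\cup Q_p$ in at most $8\kappa^3+8\kappa^4\le16\kappa^4$ elements. The algorithm applies BACKWARD to $Z$ and obtains a found solution inside it. This contradicts $Z\in\mathcal Z$. □

### B.2 Completeness of SWAP-UNION

The proof shows that a maximal free set can be reconstructed from a few listed solutions.

**Lemma B.1 (Reconstruction).** *Let $\mathcal L$ be any list of sufficient sets, and let $Y$ be an inclusion-maximal free set. Take the hypotheses and the depth $h$ of one part of Theorem 3.2. In part (c), assume also that $f(Y)\ge\tau+\gamma\,\delta(\emptyset)$. If every $h$-union contained in $Y$ is insufficient, then $Y$ is an extension of an $h$-union.*

*Proof.* Suppose that it is not.

**The growth step.** Let $U\subseteq Y$ be an $(h-1)$-union. Since $Y$ is not an extension of $U$, there are $i\notin Y$ and $y\in Y\setminus U$ with $g(i\mid U)\le g(y\mid U)$. Take $y$ of largest gain in $Y\setminus U$.

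By maximality of $Y$, some $S\in\mathcal L$ has $S\setminus Y=\{i\}$. The swap $W=(S-i)+y$ lies in $Y$, and $W+i$ is sufficient. The set $U\cup W$ is an $h$-union inside $Y$, so it is insufficient. Therefore
$$g(i\mid U)\le g(y\mid U)\le g(W\mid U)<\delta(U).\tag{4}$$
By (C),
$$\delta(U)\le g(W+i\mid U)\le\alpha\big(g(W\mid U)+g(i\mid U)\big)\le2\alpha\,g(W\mid U).$$
So passing from $U$ to $U\cup W$ multiplies the deficit by at most $1-1/(2\alpha)$.

Starting from a union $U_0\subseteq Y$, we can repeat this step until $h$ swaps have been used in total. We obtain $i_k,y_k,W_k$ and $U_{k+1}=U_k\cup W_k$. The deficits $\delta_k=\delta(U_k)$ decrease and satisfy
$$0<\delta_k\le e^{-k/(2\alpha)}\delta_0.\tag{5}$$

**Part (a).** Put $s=\lceil2\alpha\ln(2\alpha^2q)\rceil$, so that $h=s+2q$. Choose $U_0$ of *least deficit* among the $q$-unions contained in $Y$, and perform $s+q$ steps. Define
$$U^*=U_{s+q},\qquad U'=W_s\cup\dots\cup W_{s+q-1},\qquad I=\{i_s,\dots,i_{s+q-1}\}.$$
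For $k<k'$, the set $U_{k'}+i_k$ is sufficient, whereas $U_{k'}+i_{k'}$ is insufficient by (4). So the $i_k$ are distinct and $|I|=q$.

The set $U'$ is a $q$-union inside $Y$, so $\delta(U')\ge\delta_0$. Adding any one element of $I$ makes $U'$ sufficient. By (R),
$$g(I\mid U')\ge q\,\delta(U')/\rho\ge2\delta(U').$$
Consequently,
$$f(U'\cup I)\ge\tau+\delta_0.\tag{6}$$

On the other hand, $U^*$ is insufficient. For $s\le k<s+q$, monotonicity, (C) and (4) give
$$g(i_k\mid U^*)\le g(U^*+i_k\mid U_k)\le\alpha\big(g(U^*\mid U_k)+g(i_k\mid U_k)\big)<2\alpha\delta_s .$$
Using (C) once more, and then (5),
$$f(U^*\cup I)<\tau+2\alpha^2q\,\delta_s\le\tau+\delta_0 .$$
This contradicts (6), because $U'\subseteq U^*$.

**Part (b).** Start from $U_0=\emptyset$. By (5), $0<\delta_h<\gamma\,\delta(\emptyset)$, which contradicts the margin.

**Part (c).** Start from $U_0=\emptyset$ and take $k=h-1$. By (4), the choice of $y_k$, and (C),
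$$\delta_k>g(y_k\mid U_k)\ge\frac{g(Y\mid U_k)}{\alpha N}\ge\frac{\gamma\,\delta(\emptyset)}{\alpha N}.$$
This contradicts (5). □

*Proof of Theorem 3.2.* Consider the final list. If the conclusion fails, there is a free set that is sufficient and, in part (c), has score at least $\tau+\gamma\,\delta(\emptyset)$. Enlarge it to a maximal free set $Y$.

Every $h$-union inside $Y$ is free and is an extension of itself. Since the algorithm has stopped, all these unions are insufficient. By Lemma B.1, $Y$ is an extension of an $h$-union. As $Y$ is sufficient and free, the algorithm could not have stopped.

The order of $h$ in part (a) follows from $\alpha\ln q\le\alpha\ln\alpha+q$. □

### B.3 Common factors

*Proof of Theorem 3.3.* The case $r=0$ is Theorem 3.2(a), so let $r\ge1$. For $u\in\mathbb R^r$, define
$$f_u(S)=\|u\|^2+(c-\Lambda u)_S^\top\,\Psi_S^{-1}\,(c-\Lambda u)_S .$$
Up to an additive constant, $f_u$ is a least-squares score with matrix $\Psi$. It is therefore $\kappa$-conditioned by Lemma 2.1. For fixed $S$, it is a convex quadratic in $u$. Minimizing this quadratic and applying the Woodbury identity gives
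$$f(S)=\min_u f_u(S).\tag{7}$$

Let $h$ be the depth in Theorem 3.2(a) for $\alpha=\rho=\kappa$. Run SWAP-UNION at depth $(r+1)h$, with one change: try the extensions defined by *every* score $f_u$. Sufficiency is still tested with $f$.

For a fixed union $U$, the order of the gains under $f_u$ is determined by the signs of the $O(N^2)$ quadratics $f_u(U+i)-f_u(U+j)$. All realizable sign vectors of $s$ polynomials of degree at most $d$ in $r$ variables can be computed with $s^{r+1}d^{O(r)}$ arithmetic operations, with bit lengths growing by a factor $d^{O(r)}$ [BPR06, Chapter 13]. So there are $N^{O(r)}$ orders to try, and the stated time bound holds.

Suppose that the algorithm stops with a solution missing. Let $Y$ be a maximal free set containing that solution. Every $(r+1)h$-union inside $Y$ is insufficient. For each $h$-union $U\subseteq Y$, consider the convex set
$$D_U=\{u\in\mathbb R^r:\ f_u(U)<\tau\}.$$
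Any $r+1$ of these sets have a common point. Indeed, the union of the corresponding sets $U$ is insufficient, so by (7) it has $f_u$-score below $\tau$ for some $u$. By monotonicity of $f_u$, so does each of them.

By Helly's theorem, a single point $u$ lies in all the finitely many sets $D_U$. By (7), every listed solution has $f_u$-score at least $\tau$. Lemma B.1(a), applied to $f_u$ with threshold $\tau$, shows that $Y$ is an extension of an $h$-union under $f_u$. The algorithm therefore tests the sufficient free set $Y$, a contradiction. □

### B.4 Lower bounds

*Proof of Theorem 4.1.* Split $V$ into $k$ classes of size $n$. Call a set *paired* if it contains two elements of one class. Let $R$ range over the $n^k$ sets with exactly one element in each class. Every proper superset of $R$ is paired.

For (a), take $\tau=k+1$ and
$$f(S)=|S|+k\,\mathbf 1[S\text{ is paired}],\qquad f_R(S)=f(S)+\mathbf 1[S=R].$$
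Under each of these scores, adding one element raises the value by between $1$ and $k+1$. The gain or loss of a set $A$ is thus between $|A|$ and $(k+1)|A|$. So all the scores are $(k+1)$-conditioned.

For (b), take $\tau=1$. Let $f(S)=1$ if $S$ is paired, and $f(S)=1-(1-1/\alpha)^{|S|}$ otherwise. Let $f_R$ agree with $f$, except that $f_R(R)=1$. Under each of these scores, every nonempty set outside $S$ has gain between $\delta(S)/\alpha$ and $\delta(S)$. This gives (C), and every positive deficit is at least $(1-1/\alpha)^k$.

By Lemma A.1, all these functions are information scores. In both cases, the solutions for $f$ are the $k\binom n2$ pairs within classes, and $f_R$ has the additional solution $R$.

Run the algorithm on $f$ and on $f_R$ with the same random bits. With probability at least $1/3$, both runs are correct and so give different outputs. This can happen only if the run on $f$ evaluates $R$. Summing over $R$ proves the bound. □

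*Proof of Theorem 4.2.* For positive definite $\Sigma$, let the $X_t$ be independent $\mathcal N(0,\Sigma)$ vectors. Let $T_t$ be $\mathbf 1^\top\Sigma^{-1}X_{t-1}$ plus independent Gaussian noise. Then $f(S)=\mathbf 1^\top\Sigma_S^{-1}\mathbf 1$.

Let $G$ be a graph on $n\ge2$ vertices, and put $\eta=1/(4n^3)$. If $D$ is the adjacency matrix of any graph with $s\le n$ vertices and $e$ edges, the Neumann series gives
$$\mathbf 1^\top(I-\eta D)^{-1}\mathbf 1=s+2\eta e+\theta,\qquad 0\le\theta\le\frac{\eta^2n^3}{1-\eta n}<\eta .\tag{8}$$
In particular, this value is less than $s+1$.

(a) Take $\Sigma=I-\eta A_G$, where $A_G$ is the adjacency matrix of $G$. Its condition number is at most 2. For $1\le k<n$, set $\tau=k+\eta k(k-1)$, which is at most $f(V)$. By (8), a sufficient set of size at most $k$ exists exactly when $G$ has a clique of size $k$.

(b) Introduce two series $x_v,y_v$ for each vertex $v$. Let $J$ be the adjacency matrix of the matching $\{x_vy_v\}$. Let $A$ be the adjacency matrix joining $x_u$ to $y_v$ whenever $u$ and $v$ are adjacent in $G$. Put
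$$\Sigma=I-(1-1/n)J-\eta A,\qquad\tau=n+2\eta k,\qquad 1\le k\le n^2 .$$
The eigenvalues of $\Sigma$ lie in $[1/(2n),2]$, so $\kappa\le4n$.

Each pair $\{x_v,y_v\}$ has score $2n\ge\tau$ and is a solution. A set containing no such pair has at most $n$ elements, and (8) applies to it. It is sufficient exactly when it chooses $x_v$ or $y_v$ for every vertex and the resulting cut of $G$ has at least $k$ edges.

Hence $K>n$ if and only if $G$ has a cut of size at least $k$. Running a listing algorithm for the time it is allowed when $K=n$ therefore decides MAX-CUT. That problem is NP-hard. Under ETH it has no $2^{o(n)}$ algorithm, by sparsification [IPZ01] and the standard linear-size reduction from 3-SAT. □
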